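# Incentives on the Utility Space: A Uniqueness Theorem for Large Elections in a Neutral Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elections without money among at least three candidates, where voters have expected-utility preferences drawn independently from a common culture with an almost everywhere positive density. We prove that, if this density is Lipschitz and symmetric in the candidates, then for every sufficiently large electorate exactly one voting rule, up to null sets, is anonymous, neutral, Bayesian incentive compatible and interim Pareto efficient. This rule adds normalized utilities, and its normalization tends to the round sphere, whatever the culture. Without symmetry between candidates, we prove that anonymity and asymptotic versions of the last two properties force an ellipsoid along subsequences, provided that no candidate's chance of winning tends to zero. The Riemannian structure assumed by Durand, Kloeckner, Mathieu and Noirie is thereby derived from incentives.

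## 1 Introduction

**Motivation.** A utility vector over $m$ candidates has no preferred origin or unit. Durand, Kloeckner, Mathieu and Noirie [10] asked whether the resulting quotient, the *utility space*, has a canonical representation. For $m\ge4$, they proved that a Riemannian metric is round if it is symmetric in the candidates and its geodesics preserve unanimous preferences.

Their theorem leaves two questions open. Firstly, it assumes a Riemannian metric, and nothing in the definition of preferences suggests a quadratic form. Secondly, as they point out, it gives no reason to weigh one voter against another on the sphere. So it does not say which voting rule to use.

We address both questions by placing the axioms on the voting rule. We require that voters be treated equally, that candidates be treated equally, that honesty be a Bayesian equilibrium, and that no other rule be unanimously preferred once the voters know their own preferences. None of these requirements refers to a distance or to a scale of utility.

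For two candidates, May [16] characterized simple majority, and Azrieli and Kim [2] obtained weighted majorities from efficiency and Bayesian incentives. For more candidates, the main results are negative. Hylland [12] treats dominant strategies. In the Bayesian setting, efficiency for *given* utility scales leads to impossibility or dictatorship [4, 11, 14]. Kikuchi and Koriyama [14] leave interim efficiency as a direction for further work. Unlike ex ante efficiency, it is well defined on the utility space.

Several ingredients of our rule are known. Quadratic budgets appear in Hylland and Zeckhauser [13] and, with money, in quadratic voting [15]. Cotton-Barratt, MacAskill and Ord [7, 8] advocate variance normalization. The observation that, among rules that add normalized utilities, it favors honesty in a large symmetric electorate is due to [7]. Expected externalities come from d'Aspremont and Gérard-Varet [9], and Braverman [5] rescales utilities so that externalities exhaust a budget of tokens. Our main contribution is an exact converse, which holds at a finite size and among all measurable rules. To our knowledge, no such uniqueness theorem was known for three or more candidates.

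**Contributions and plan.** Section 2 presents the model, with $m\ge3$ candidates and independent, identically distributed voters. In Section 3, we prove that if the race stays open, then anonymity, asymptotic truthfulness and asymptotic efficiency force an ellipsoidal normalization along subsequences. In Section 4, we derive bounded weights and equal externalities from the exact axioms. Section 5 contains the main result: in a neutral culture with Lipschitz density, these axioms single out one rule for each large electorate. We also compute its deviation from the sphere to first order. Finally, in Section 6, we recover the round metric from the losses of voters who misreport, including for $m=3$, where the characterization of [10] fails.

## 2 Voting Model

In this section, we state the axioms and bound the influence of one voter.

Let $m\ge3$ and $k=m-1$. Let $\mathcal H=\{x\in\mathbb R^m:\sum_j x_j=0\}$ and let $\mathbb S$ be its unit sphere. Each non-indifferent preference has one representative $\theta\in\mathbb S$. The group $G$ of permutations of the candidates acts on $\mathcal H$. Its only invariant vector is $0$, and its invariant quadratic and cubic forms are the multiples of $|x|^2$ and $\sum_jx_j^3$.

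We subtract the uniform lottery from every lottery, so that lotteries form a simplex $\mathcal L\subset\mathcal H$. Its support function is $h(x)=\max_jx_j$. When $x$ has a unique largest coordinate, $\nabla h(x)$ is the lottery that elects the corresponding candidate. We write $\mathcal C_j=\{x\in\mathcal H:x_j=h(x)\}$.

A *culture* is a probability $\mu$ on $\mathbb S$ with an almost everywhere positive density. It is *neutral* if it is $G$-invariant. The preferences $\theta_1,\dots,\theta_n$ are independent with law $\mu$. A *rule* is a Borel map $q:\mathbb S^n\to\mathcal L$. We denote by $Q_i(\theta)$ its average over the other voters when voter $i$ reports $\theta$. The rule is:

- *anonymous* if it is symmetric in its arguments, in which case we write $Q$ for $Q_i$;
- *neutral* if it commutes with $G$;
- *truthful* if $\langle\theta,Q_i(\theta)\rangle\ge\langle\theta,Q_i(\theta')\rangle$ for all $i,\theta,\theta'$;
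- *efficient* if no rule $q'$, truthful or not, satisfies $\langle\theta,Q'_i(\theta)\rangle\ge\langle\theta,Q_i(\theta)\rangle$ for all $i$ and almost all $\theta$, strictly for some $i$ on a set of positive measure.

Each inequality compares two lotteries for one preference, so the choice of representatives on $\mathbb S$ plays no role.

Given $r:\mathbb S\to[0,\infty)$, the rule $q^r$ elects a candidate with the largest coordinate in $\sum_ir(\theta_i)\theta_i$, with ties broken uniformly.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$. Outside Section 3, they depend only on $m$ and $\mu$, as does the meaning of "$n$ large".

For an anonymous rule, let $\bar p=\mathbb Eq$ and $Y=\sqrt n\,(Q-\bar p)$. The following is a variant of a standard bound on influence (compare [1]).

**Proposition 1.** *There is a constant $C_0$ such that, if $q$ is anonymous and no misreport gains more than $n^{-1/2}$, then $|Y|\le C_0$ everywhere.*

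*Proof.* The sum $\sum_i(Q(\theta_i)-\bar p)$ is an orthogonal projection of $q$ in $L^2$, so $\mathbb E|Y|^2\le\mathbb E|q|^2\le1$. For fixed $\theta'$, we have $\langle\theta,Y(\theta')\rangle_+\le|Y(\theta)|+1$. Integrate over $\theta$. The right side gives at most $2$. The left side gives at least $c|Y(\theta')|$, since $\mu$ has full support. ∎

We will use some facts about a centered nondegenerate Gaussian vector $Z$ in $\mathcal H$ with covariance $\Sigma$. The function $\Gamma_\Sigma(v)=\mathbb Eh(v+Z)$ is smooth in $(v,\Sigma)$. Its Hessian in $v$ is positive definite, since the distributional second derivative of $h$ in any direction is a nonzero nonnegative measure. The heat equation and Gaussian integration by parts give
$$\partial_\Sigma\Gamma_\Sigma=\tfrac12\nabla^2\Gamma_\Sigma,\qquad \mathbb E[\zeta\,\nabla h(v+Z)]=\nabla^2\Gamma_\Sigma(v)\,\mathbb E[\zeta Z],\tag{1}$$
for any centered real $\zeta$ that is jointly Gaussian with $Z$.

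Let $\Gamma=\Gamma_{\mathrm{Id}}$, and let $M$ be the maximum of $m$ independent standard normal variables. By symmetry,
$$\Gamma(y)=\Gamma(0)+\frac a2|y|^2+\frac b6\sum_jy_j^3+O(|y|^4).$$
If $x$ is the projection of $(1,0,\dots,0)$ on $\mathcal H$, then shifting the first normal variable gives $\frac d{dt}\Gamma(tx)=\frac1m(\mathbb Ee^{tM-t^2/2}-1)$. Hence
$$a=\frac{\mathbb EM}{m-1},\qquad b=\frac{m(\mathbb EM^2-1)}{(m-1)(m-2)}.\tag{2}$$
Two integrations by parts give $\mathbb EM^2-1=\frac12m(m-1)(m-2)\int f^3F^{m-3}$, where $f$ and $F$ are the normal density and distribution function. Thus $b>0$.

## 3 Ellipsoidal Representation of the Utility Space

In this section, the culture is arbitrary, and we show where the quadratic form comes from.

Consider anonymous rules $q_n$ indexed by an infinite set of sizes $n$, with associated $Q_n,\bar p_n,Y_n$. The sequence is:

- *asymptotically truthful* if the supremum of the gains from misreporting is $o(n^{-1/2})$;
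- *asymptotically efficient* if, for each $\gamma>0$ and all large $n$, no rule $q'$ satisfies $\langle\theta,Q_i'(\theta)-Q_n(\theta)\rangle\ge\gamma/\sqrt n$ for all $i$ and $\theta$;
- *open* if each candidate's probability of winning is bounded away from zero.

These notions are the same for any continuous choice of representatives. For a positive definite operator $A$ on $\mathcal H$, we write $|x|_A=\langle x,Ax\rangle^{1/2}$.

**Theorem 2 (ellipsoidal representation).** *Let $(q_n)$ be anonymous, asymptotically truthful, asymptotically efficient and open. Then there are a positive definite $A$, a vector $w\in\mathcal H$ and a subsequence along which:*

1. *$Y_n(\theta)\to A\theta/|\theta|_A$ uniformly;*
2. *with probability tending to $1$, the winner has the largest coordinate in $\sqrt n\,w+\sum_i\theta_i/|\theta_i|_A$.*

*If the culture and the rules are neutral, then openness is automatic, and both conclusions hold along the whole sequence with $w=0$ and $A=\frac{(\mathbb EM)^2}{m-1}\mathrm{Id}$.*

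*Proof.* Let $K_n$ be the closed convex hull of $Y_n(\mathbb S)$. By Proposition 1 and openness, we can pass to a subsequence such that $K_n$ tends to a compact convex set $K$ and $\bar p_n$ tends to an interior point $p$ of $\mathcal L$. Let $u$ be the support function of $K$. By asymptotic truthfulness,
$$\langle\theta,Y_n(\theta)\rangle\to u(\theta)\quad\text{uniformly.}\tag{3}$$

*Finding weights.* Let $W$ be a linear isometry from $L^2(\mu)$ to a space of centered jointly Gaussian variables. For $r\in L^2(\mu)$, define $Z_r=W(r\theta)$ coordinatewise. Its covariance is $\Sigma_r=\mathbb E[r^2\theta\theta^{\mathsf T}]$. We minimize
$$J(r,v)=\mathbb Eh(v+Z_r)-\langle v,p\rangle-\mathbb E[ru]$$
over $v\in\mathcal H$ and $r\ge0$, subject to $(\mathbb Er,\mathbb E[r\theta])=(1,0)$.

The pairs $(\mathbb Er,\mathbb E[r\theta])$ with $r\ge0$ form a convex cone whose closure contains $\{1\}\times\mathbb S$. So $(1,0)$ is an interior point of this cone. The functional $J$ is convex, continuous and positively homogeneous. Since $p$ is interior, $h(x)-\langle x,p\rangle\ge c|x|$, and therefore
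$$J(r,v)\ge c(|v|+\|r\|_2)-C\,\mathbb Er.$$
Hence a minimizer $(r,v)$ exists.

The optimal value, as a function of the right side of the constraint, is convex and finite near $(1,0)$. So it has a subgradient $(\gamma,-y)$ there. Then $(r,v)$ minimizes $J-\gamma\,\mathbb Er+\langle y,\mathbb E[r\theta]\rangle$ subject only to $r\ge0$. By homogeneity this minimum is zero, so $J(r,v)=\gamma$.

The covariance $\Sigma_r$ is nondegenerate, because $\mu$ gives no mass to hyperplanes. Put $B=\nabla^2\Gamma_{\Sigma_r}(v)$. By (1), the first-order conditions are
$$\nabla\Gamma_{\Sigma_r}(v)=p,\qquad r(\theta)\,|\theta|_B^2=\big(u(\theta)+\gamma-\langle y,\theta\rangle\big)_+.\tag{4}$$
We take the continuous version of $r$ given by (4). Let $X(\theta)=r(\theta)\theta$ and $S_n=\sum_iX(\theta_i)$.

*The value $\gamma$ is not positive.* Suppose that $\gamma>0$. For $\tau>0$, the map $\ell=\nabla\Gamma_{\tau\mathrm{Id}}$ takes values in $\mathcal L$ and has bounded derivatives. Moreover,
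$$F(x):=\mathbb E\,\ell(x+Z_r)=\nabla\Gamma_{\Sigma_r+\tau\mathrm{Id}}(x).$$
By the implicit function theorem, we can fix $\tau$ small and $v'$ such that $F(v')=p$ and $\sup_\theta|(DF(v')-B)X(\theta)|\le\gamma/4$.

The maps $F_n(x)=\mathbb E\,\ell(x+S_{n-1}/\sqrt n)$ have uniformly bounded second derivatives. By the central limit theorem, they tend to $F$ locally in $C^1$. As $DF(v')$ is invertible, there are $v_n\to v'$ with $F_n(v_n)=\bar p_n+y/\sqrt n$. The rule $q'=\ell(v_n+S_n/\sqrt n)$ then satisfies
$$\sqrt n\,(Q'(\theta)-\bar p_n)\to y+DF(v')X(\theta)\quad\text{uniformly.}$$
By (3) and (4), for large $n$ it gives every preference at least $\gamma/(2\sqrt n)$ more than $q_n$ does. This contradicts asymptotic efficiency.

*Identifying the rule.* Let $T_n=v+S_n/\sqrt n$. As $\mathbb EX=0$, we have $\mathbb E\langle T_n,q_n\rangle=\langle v,\bar p_n\rangle+\mathbb E\langle X,Y_n\rangle$. Thus
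$$0\le\mathbb E\big[h(T_n)-\langle T_n,q_n\rangle\big]\longrightarrow J(r,v)=\gamma\le0.$$
The Gaussian limit of $T_n$ has almost surely no ties. Hence $q_n$ elects the top candidate of $T_n$ with probability tending to $1$.

For a bounded centered function $f$ on $\mathbb S$, the central limit theorem and (1) now give
$$\mathbb E[fY_n]=\mathbb E\Big[q_n\,n^{-1/2}\sum_if(\theta_i)\Big]\longrightarrow\mathbb E[W(f)\nabla h(v+Z_r)]=B\,\mathbb E[fX].$$
Both $Y_n$ and $X$ are centered, so $Y_n\to BX$ weakly in $L^2(\mu)$. Since $K$ is closed and convex, $BX(\theta)\in K$ almost everywhere. By (3), $\langle\theta,BX(\theta)\rangle=u(\theta)$ almost everywhere. So $BX(\theta)$ is a subgradient of $u$ at $\theta$, and by homogeneity
$$\nabla u(x)=u(x)\,Bx/|x|_B^2\quad\text{for almost every }x\in\mathcal H.$$

The locally Lipschitz function $u/|\cdot|_B$ therefore has zero gradient almost everywhere on the connected set $\mathcal H\setminus\{0\}$. It is a constant $\kappa$, and $r=\kappa/|\cdot|_B$, so $\kappa>0$. Take $A=\kappa^2B$ and $w=v/\kappa^2$. Then conclusion 2 holds. Conclusion 1 follows from (3) and the strict convexity of the ellipsoid $K$.

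In the neutral case, $p=0$ and $K$ is $G$-invariant. So $B$ is scalar, $r=1$ and $\Sigma_r=\mathrm{Id}/k$. Then (4) gives $v=0$, and $u=a\sqrt k$ on $\mathbb S$. Every subsequence has a further subsequence with this same limit, which proves the last assertion. ∎

## 4 Weights and Externalities

We now turn to the exact axioms. In this section, the culture is neutral, $n$ is large, and $q$ is anonymous, neutral and truthful. In particular $\bar p=0$ and $|Q|\le C_0/\sqrt n$.

A *weight* is a $G$-invariant Borel function $r\ge0$ with $0<\mathbb Er<\infty$. We put
$$X(\theta)=r(\theta)\theta,\qquad X_i=X(\theta_i),\qquad S=X_2+\dots+X_n,\qquad\Phi_r(x)=\mathbb Eh(x+S).$$
By symmetry, $X$ is centered. When $r$ is bounded, its covariance is $(\mathbb Er^2/k)\,\mathrm{Id}$.

We say that $r$ *supports* $q$ if $\langle X_1+S,q\rangle=h(X_1+S)$ almost surely. In that case, the inequality $\Phi_r(x)\ge\mathbb E[\langle x+S,q\rangle\mid\theta_1=\theta]$ is an equality at $x=X(\theta)$, for almost every $\theta$. Hence
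$$Q(\theta)\in\partial\Phi_r(X(\theta))\quad\text{for almost every }\theta.\tag{5}$$

**Proposition 3.** *If $q$ is efficient, then some weight supports it.*

*Proof.* Let $U(\theta)=\langle\theta,Q(\theta)\rangle$. The analogous functions $U'$ of all anonymous rules form a convex $G$-invariant subset of $L^\infty(\mu)$. By efficiency, it misses the open convex set $\{V:\operatorname{ess\,inf}(V-U)>0\}$. So there is a positive functional $\lambda$ with $\lambda(1)=1$ and $\lambda(U')\le\lambda(U)$ for all $U'$. By averaging, we can take $\lambda$ to be $G$-invariant.

By the Yosida–Hewitt theorem [18], $\lambda$ decomposes uniquely as $r\mu+\lambda_s$, where $r\ge0$ is integrable and $\lambda_s\ge0$ is carried by sets of arbitrarily small measure. By uniqueness, $r$ can be taken invariant.

Let $E$ carry $\lambda_s$. Consider the rule that follows $q^r$ unless exactly one voter's preference lies in $E$, in which case it elects a favorite of that voter. Its utility function is within $2n\mu(E)$ of $h$ on $E$. Outside $E$, it is within the same distance of the utility function $U^r$ of $q^r$. Letting $\mu(E)\to0$, we obtain
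$$\mathbb E[r(U^r-U)]+\lambda_s(h-U)\le0.$$
The first term equals $\frac1n\mathbb E[h(X_1+S)-\langle X_1+S,q\rangle]$, which is nonnegative. Also $h-U\ge c-C_0/\sqrt n>0$ on $\mathbb S$. So $\lambda_s=0$, $\mathbb Er=1$, and $r$ supports $q$. ∎

The next proof uses two classical inequalities for independent centered vectors $V_1,\dots,V_N$ in $\mathcal H$.

- The Marcinkiewicz–Zygmund inequality [6, §10.3] gives $\mathbb E(\sum|V_i|^2)^{1/2}\le C\,\mathbb E|\sum V_i|$.
- Suppose that the $V_i$ have a common law with identity covariance. By the Berry–Esseen theorem [3], the law of $N^{-1/2}\sum V_i$ differs from the standard Gaussian law by at most $C\,\mathbb E|V_1|^3/\sqrt N$ on every convex Borel set.

**Proposition 4.** *There is a constant $R_0\ge1$ such that every weight supporting $q$ satisfies $r\le R_0\,\mathbb Er$ almost everywhere.*

*Proof.* Normalize $\mathbb Er=1$ and write $r_i=r(\theta_i)$. We first show that a fixed fraction of the voters have moderate weights.

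We have $\mathbb Eh(X_1+S)=n\,\mathbb E\langle X,Q\rangle\le C_0\sqrt n$ and $h(x)\ge c|x|$. So $\mathbb E|X_1+S|\le C\sqrt n$, and hence $\mathbb E(\sum r_i^2)^{1/2}\le C_1\sqrt n$ for a constant $C_1\ge1$. With $t=4C_1\sqrt n$, the event $\sum r_i^2\le t^2$ has probability at least $3/4$. Considering the cases where exactly one weight exceeds $t$, we get
$$C_1\sqrt n\ge\mathbb E\max_ir_i\ge\tfrac34\,n\,\mathbb E[r\mathbf 1_{r>t}].$$

Next, $V=\sum r_i^2\mathbf 1_{r_i\le t}$ satisfies $\operatorname{Var}V\le t^2\,\mathbb EV$ and $\mathbb P(V\le t^2)\ge3/4$. Chebyshev's inequality forces $\mathbb EV\le4t^2$, that is, $\mathbb E[r^2\mathbf 1_{r\le t}]\le64C_1^2$. For $R_1=512C_1^2$ and $n$ large, the two estimates give $\mathbb E[r\mathbf 1_{r>R_1}]\le1/4$. Hence
$$\mathbb P(1/2\le r\le R_1)\ge1/(4R_1).$$

Let $I=\{i\ge2:1/2\le r_i\le R_1\}$ and $T=S-\sum_{i\in I}X_i$. Given $I$ and $T$, the $X_i$ for $i\in I$ are independent, identically distributed, centered and bounded by $R_1$. Their covariance is $\sigma^2\mathrm{Id}$ with $c\le\sigma\le C$. By Jensen's inequality, $\mathbb E|T|\le C\sqrt n$. So with probability at least $1/2$ we have both $|I|\ge cn$ and $|T|\le C\sqrt n$.

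Put $\Phi_I(z)=\mathbb E[h(z+\sum_{i\in I}X_i)\mid I]$ and $s=\sigma\sqrt{|I|}$. On the event above, apply the Berry–Esseen theorem to translates of the cones $\mathcal C_j$. It shows that $\Phi_I(z)-s\Gamma(z/s)$ is $C/\sqrt n$-Lipschitz. Now $\Gamma$ is strongly convex on bounded sets and $\sum_{g\in G}gx=0$. So for $|x|\le\sqrt n$,
$$\frac1{|G|}\sum_{g\in G}\Phi_I(T+gx)-\Phi_I(T)\ge\frac{c|x|^2-C|x|}{\sqrt n}.$$
Outside the event, the left side is nonnegative by convexity. Its expectation is $\Phi_r(x)-\Phi_r(0)$.

For a large constant $R_0$, it follows that $\Phi_r(x)-\Phi_r(0)>C_0|x|/\sqrt n$ when $|x|=R_0$. By convexity, the same holds when $|x|\ge R_0$. But (5) gives
$$\Phi_r(X)-\Phi_r(0)\le\langle X,Q\rangle\le C_0|X|/\sqrt n.$$
Thus $|X|<R_0$ almost everywhere. ∎

For $p\in\partial\Phi_r(x)$, we define the *externality*
$$\Psi_r(x,p)=\langle x,p\rangle-\Phi_r(x)+\Phi_r(0).$$
It is the expected weighted loss that the ballot $x$ imposes on the other voters. We omit $p$ when $\Phi_r$ is differentiable. If also $p'\in\partial\Phi_r(x')$, then the subgradient inequality at $x'$ gives
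$$\Psi_r(x,p)-\Psi_r(x',p')\le\langle x,p-p'\rangle.\tag{6}$$

The next statement is a form of revenue equivalence that needs no continuity of $r$.

**Proposition 5.** *If $r$ supports $q$, then $e(\theta)=\Psi_r(X(\theta),Q(\theta))$ is almost everywhere constant.*

*Proof.* Call $\theta$ *good* if it satisfies (5) and the bound of Proposition 4. Good points have full measure, so they are dense.

Take two good points $\theta,\theta'$ that are not antipodal, and a large integer $J$. Choose $z_0=\theta,z_1,\dots,z_J=\theta'$ with good directions, such that $z_j$ is within $J^{-2}$ of $\theta+\frac jJ(\theta'-\theta)$. Their norms are bounded away from zero. Let $e_j$ and $p_j$ be the values of $e$ and $Q$ at $z_j/|z_j|$. By (6) and truthfulness at the two consecutive points,
$$e_j-e_{j+1}\le C'\langle z_j,p_j-p_{j+1}\rangle\le C'\langle z_j-z_{j+1},p_j-p_{j+1}\rangle,$$
where $C'$ does not depend on $J$. Summing over $j$,
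$$e(\theta)-e(\theta')\le \frac{C'}J\langle\theta-\theta',p_0-p_J\rangle+O(1/J).$$
Let $J\to\infty$ and exchange the two points to get $e(\theta)=e(\theta')$. Antipodal points are compared through a third one, which exists because $m\ge3$. ∎

## 5 Characterization of the Truthful and Efficient Rule

In this section, we prove that the four axioms leave exactly one rule.

**Theorem 6 (uniqueness of the voting rule).** *Assume that $m\ge3$ and that $\mu$ is a neutral culture with Lipschitz density. There is $n_0=n_0(m,\mu)$ and, for each $n\ge n_0$, a positive weight $r_n$ of class $C^2$, with the following properties.*

1. *The rule $q^{r_n}$ is anonymous, neutral, truthful and efficient.*
2. *Every anonymous, neutral, truthful and efficient rule for $n$ voters equals $q^{r_n}$ almost everywhere.*
3. *Uniformly on $\mathbb S$,*
$$r_n(\theta)=1-\frac{\beta_m}{\sqrt n}\sum_{j=1}^m\theta_j^3+o\Big(\frac1{\sqrt n}\Big),\qquad\beta_m=\frac{m\sqrt{m-1}\,(\mathbb EM^2-1)}{3(m-2)\,\mathbb EM}>0,$$
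*where $\theta_j$ here denotes the $j$-th coordinate of $\theta$.*

*Proof.* We first construct a regular weight with constant externality. We then compare any other solution with it. The difficulty is that the other weight is only measurable, so the sum of its ballots need not have a density.

Let $N=n-1$, $R=2R_0$ and $\Lambda=10Rn$. We compute winning probabilities by Fourier series. Fix a candidate $j$ and use the coordinates $y=(x_j-x_l)_{l\ne j}$ on $\mathcal H$. In these coordinates, $\mathcal C_j$ is the nonnegative orthant, and the ball of radius $3Rn$ lies in $(-\Lambda/2,\Lambda/2)^k$.

For $t\in\mathbb Z^k$, define $\omega_t\in\mathcal H$ by $\langle\omega_t,x\rangle=2\pi\,t\cdot y/\Lambda$. Thus $|\omega_t|$ is of order $|t|/n$. Let $b_t$ be the Fourier coefficients of the indicator of $[0,\Lambda/2]^k$, for the period $\Lambda$. Since $|b_t|\le\prod_l\min(1,1/|t_l|)$,
$$\sum_{|\omega_t|\le1}|b_t|\le C\log^kn,\qquad|b_t|\le\frac C{n|\omega_t|}\quad(t\ne0).\tag{7}$$
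If $V$ is a random vector in that ball and its characteristic function is summable over the $\omega_t$, then $V$ has a density and
$$\mathbb P(V\in\mathcal C_j)=\sum_tb_t\,\mathbb Ee^{i\langle\omega_t,V\rangle}.\tag{8}$$
For a weight $r$, let $\varphi_r(\omega)=\mathbb Ee^{i\langle\omega,r(\theta)\theta\rangle}$.

**Lemma 7.** *For $n$ large, there is a weight $r_n$ with $\|r_n-1\|_{C^2}\le C/\sqrt n$ that satisfies assertion 3 and the following.*

(a) *The function $\Phi_{r_n}$ is $C^2$ on the ball of radius $c\sqrt n$, where the eigenvalues of its Hessian lie in $[c/\sqrt n,\,C/\sqrt n]$.*

(b) *The externality $\Psi_{r_n}(r_n(\theta)\theta)$ is constant on $\mathbb S$.*

(c) *For all $\omega$, we have $|\varphi_{r_n}(\omega)|\le(1+c|\omega|^2)^{-1/4}$.*

*Proof.* Let $\mathcal R$ be the set of weights with $\|r-1\|_{C^2}\le\varepsilon_0$, for a small constant $\varepsilon_0$. All estimates below are uniform over $\mathcal R$.

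We first prove (c) for every $r\in\mathcal R$. Use polar coordinates around $\omega$, with polar angle $\alpha\in[0,\pi]$. On each meridian, the integral defining $\varphi_r(\omega)$ has a uniformly Lipschitz amplitude. Its phase is $|\omega|\psi(\alpha)$, where $\psi$ is $C^2$-close to $\cos\alpha$.

- On $[\pi/4,3\pi/4]$ we have $|\psi'|\ge1/2$, and an integration by parts gives $O(|\omega|^{-1})$.
- On the two other intervals we have $|\psi''|\ge1/2$. Van der Corput's lemma [17, Ch. VIII, §1.2] bounds each integral by $C|\omega|^{-1/2}$ times the sum of the supremum and the total variation of the amplitude.

So $|\varphi_r(\omega)|\le C|\omega|^{-1/2}$. Iterating the elementary inequality $1-|\varphi_r(2\omega)|^2\le4(1-|\varphi_r(\omega)|^2)$ then gives $|\varphi_r(\omega)|\le1-c|\omega|^2$ on any fixed ball. These two bounds imply (c).

By (c), $S$ has a density, and the $j$-th coordinate of $\nabla\Phi_r(x)$ is $\mathbb P(x+S\in\mathcal C_j)-1/m$. Differentiate (8) with $V=x+S$, for $|x|\le n$. By (7) and (c), the derivatives of $\nabla\Phi_r$ of order $d\le4$ are $O(n^{-d/2}\log^kn)$. Indeed, $|\omega|^d|\varphi_r(\omega)|^N\le Cn^{-d/2}$ for $|\omega|\le1$, and the other frequencies contribute $O(n^ke^{-cn})$.

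Put $s=(N\,\mathbb Er^2/k)^{1/2}$ and $\widetilde\Phi_r(z)=\Phi_r(sz)/s$. On the unit ball, $f=\nabla\widetilde\Phi_r-\nabla\Gamma$ has $C^4$ norm $O(\log^kn)$. By the Berry–Esseen theorem, its supremum is $O(n^{-1/2})$. The interpolation inequality $\|f\|_{C^3}\le C\|f\|_{C^0}^{1/4}\|f\|_{C^4}^{3/4}$ shows that $f\to0$ in $C^3$. This proves (a) for every $r\in\mathcal R$.

By symmetry, the quadratic and cubic terms of $\widetilde\Phi_r$ at $0$ are $\frac{a_r}2|z|^2$ and $\frac{b_r'}6\sum_jz_j^3$, where $a_r\to a$ and $b_r'\to b$. Hence, for $|x|\le2$,
$$s\Psi_r(x)=\frac{a_r}2|x|^2+\frac{b_r'}{3s}\sum_jx_j^3+O(s^{-2}).\tag{9}$$
The $C^4$ bound on the derivatives of $\widetilde\Phi_r$ also shows that $s\Psi_r-\frac{a_r}2|x|^2$ is $O(1/s)$ in $C^3$ on this ball.

Consequently, the equation $s\Psi_r(\rho\theta)=a_r/2$ has a unique solution $\rho=\Theta r(\theta)$ in $[1/2,2]$. The function $\Theta r$ is invariant, and $\|\Theta r-1\|_{C^3}=O(n^{-1/2})$. So $\Theta$ maps the closed convex set $\mathcal R\subset C^2(\mathbb S)$ into a relatively compact subset of itself. It is continuous, by dominated convergence in the differentiated series (8) and the implicit function theorem.

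Schauder's theorem gives a fixed point $r_n$, which satisfies (b). For this weight, $s\sim\sqrt{n/k}$. Then (9) gives assertion 3 with $\beta_m=b\sqrt k/(3a)$, which is the stated value by (2). ∎

Assertion 1 follows. The rule $q^{r_n}$ is anonymous and neutral, and $Q(\theta)=\nabla\Phi_{r_n}(r_n(\theta)\theta)$ for every $\theta$. It is truthful by (6) and (b). It is efficient because $r_n>0$: a dominating rule $q'$ would satisfy $\mathbb E\langle X_1+S,q'\rangle>\mathbb Eh(X_1+S)$, which is impossible.

We now prove assertion 2. Let $q$ satisfy the four axioms, and let $r$ be a weight that supports it (Proposition 3). Rescale $r$ so that
$$\mathbb Er^2=\mathbb Er_n^2.$$
By Proposition 4, $r\le R$ almost everywhere. Let $\delta=\operatorname{ess\,sup}|r-r_n|\le R$, and suppose that $\delta>0$. We write $X,S,\varphi,\Phi$ for the objects attached to $r$, and add a star for those attached to $r_n$. Thus $|X-X_*|\le\delta$, and these two vectors have the same mean and covariance.

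**Lemma 8.** *Let $L=2k+1$ and fix a constant $c_0>0$. Then*
$$|\varphi(\omega)|\le1-\frac c{(1+\delta|\omega|)^2}\quad\text{for }|\omega|\ge c_0,\tag{10}$$
$$\sum_{|\omega_t|\le T/\delta}|\varphi(\omega_t)|^{2L}\le C\,n^kT^k\quad\text{for }T\ge1.\tag{11}$$
*The same bounds hold for $\varphi_*$.*

*Proof.* We first prove (10). If $|\varphi(\omega)|$ is close to $1$, then symmetry forces $X$ to concentrate near a lattice. We show that this is incompatible with the bounded density of its direction.

Write $\varphi(\omega)=(1-\eta)e^{i\alpha}$, with $\eta=1-|\varphi(\omega)|$. For every $g\in G$,
$$\mathbb E[1-\cos(\langle g\omega,X\rangle-\alpha)]=\eta.$$
The average of $\langle g\omega,x\rangle^2$ over $G$ is $|\omega|^2|x|^2/k$. By the Cauchy–Binet formula, some $g_1\omega,\dots,g_k\omega$ have determinant at least $c|\omega|^k$ in absolute value. So the singular values of the map $x\mapsto(\langle g_l\omega,x\rangle)_l$ are of order $|\omega|$. It follows that
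$$\mathcal Z=\{x:\langle g_l\omega,x\rangle\in\alpha+2\pi\mathbb Z\text{ for }l=1,\dots,k\}$$
is $c/|\omega|$-separated, and that $\mathbb E\operatorname{dist}(X,\mathcal Z)^2\le C\eta/|\omega|^2$.

Let $0<\varepsilon<1$. Except with probability $C\eta/\varepsilon^2$, the vector $X$ is within $\varepsilon/|\omega|$ of some $z\in\mathcal Z$. Such a $z$ lies within $\delta+1/|\omega|$ of the hypersurface $X_*(\mathbb S)$, which is uniformly Lipschitz. By comparing volumes, at most $C(1+\delta|\omega|)|\omega|^{k-1}$ points of $\mathcal Z$ do so.

For each of these points, the set of $\theta$ with $r(\theta)\ge1/2$ and $|X(\theta)-z|\le\varepsilon/|\omega|$ has diameter at most $4\varepsilon/|\omega|$. Its probability is therefore at most $C(\varepsilon/|\omega|)^{k-1}$. Finally, $\mathbb P(r\ge1/2)\ge c$, because $\mathbb Er^2\ge1/2$ and $r\le R$. Altogether,
$$c\le C\eta/\varepsilon^2+C(1+\delta|\omega|)\,\varepsilon^{k-1}.$$
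Since $k\ge2$, taking $\varepsilon$ to be a small constant divided by $1+\delta|\omega|$ proves (10).

For (11), fix a smooth compactly supported function $\chi$ whose Fourier transform is nonnegative, and at least $1$ on the unit ball. Let
$$D=X_1+\dots+X_L-X_{L+1}-\dots-X_{2L}.$$
Its characteristic function is $|\varphi|^{2L}$. Put $\varepsilon=\delta/T$. Both $D$ and $\varepsilon$ are bounded by constants, so only the zero period contributes in Poisson's summation formula. This gives
$$\sum_t\hat\chi(\varepsilon\omega_t)|\varphi(\omega_t)|^{2L}\le Cn^k\varepsilon^{-k}\,\mathbb P(|D|\le C\varepsilon).$$
By Lemma 7(c), $D_*$ has a density bounded by $C$. Since $|D-D_*|\le2L\delta$, the last probability is at most $C\delta^k$. This proves (11).

Both arguments apply unchanged with $X_*$ in place of $X$. ∎

**Lemma 9.** *The function $\Phi-\Phi_*$ is $C\delta n^{-5/8}$-Lipschitz on the ball of radius $R+1$.*

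*Proof.* Let $V$ be an independent random vector with a smooth radial density supported in the unit ball. Its characteristic function $\nu$ decays faster than any power. Put $\rho=\delta n^{-1/8}$ and
$$F(x)=\mathbb P(x+S+\rho V\in\mathcal C_j),\qquad F_*(x)=\mathbb P(x+S_*+\rho V\in\mathcal C_j).$$
By symmetry, $F(0)=F_*(0)=1/m$. So (8) gives, for $|x|\le R+2$,
$$F(x)-F_*(x)=\sum_tb_t\,\big(e^{i\langle\omega_t,x\rangle}-1\big)\,(\varphi^N-\varphi_*^N)(\omega_t)\,\nu(\rho\omega_t).$$
We split this sum into three ranges.

*Low frequencies.* Choose $c_0\le1$ so that $|\varphi|$ and $|\varphi_*|$ are at most $e^{-c|\omega|^2}$ for $|\omega|\le c_0$. The first two moments of $X$ and $X_*$ agree, and the derivative of $e^{iz}-1-iz+z^2/2$ has modulus at most $z^2/2$. So $|\varphi-\varphi_*|\le C\delta|\omega|^3$. Each term with $|\omega_t|\le c_0$ is thus at most
$$C|b_t|\,N\delta|\omega_t|^4e^{-c(N-1)|\omega_t|^2}\le C|b_t|\,\delta/n.$$
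By (7), these terms sum to at most $C\delta n^{-1}\log^kn$.

*Middle frequencies.* For $c_0<|\omega_t|\le n^{1/4}/\delta$, we use
$$|\varphi^N-\varphi_*^N|\le N\delta|\omega|\max(|\varphi|,|\varphi_*|)^{N-1}.$$
By (10), the maximum is at most $1-c/\sqrt n$. With (7), each term is at most
$$C\delta e^{-c\sqrt n}\big(|\varphi(\omega_t)|^{2L}+|\varphi_*(\omega_t)|^{2L}\big).$$
By (11), these terms sum to $O(\delta/n)$.

*High frequencies.* Consider the shell $T/(2\delta)<|\omega_t|\le T/\delta$, where $T=2^ln^{1/4}$ and $l\ge1$. In this shell, $|b_t|\le C\delta$ by (7). Also $\rho|\omega_t|\ge\sqrt T/2$, so $|\nu(\rho\omega_t)|\le CT^{-5k-4}$. Since $N\ge2L$ and $n\le T^4$, the bound (11) shows that the shell contributes at most $C\delta T^{-4}$. The sum over all shells is $O(\delta/n)$.

We have proved that $|F-F_*|\le C\delta n^{-1}\log^kn$ on the ball of radius $R+2$. To remove the smoothing, fix $v$ such that the unit ball around $v$ lies in the convex cone $\mathcal C_j$. Then
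$$F(x-\rho v)\le\mathbb P(x+S\in\mathcal C_j)\le F(x+\rho v).$$
By Lemma 7(a), $F_*(x\pm\rho v)=\mathbb P(x+S_*\in\mathcal C_j)+O(\rho/\sqrt n)$. Hence, for $|x|\le R+1$ and every $j$,
$$|\mathbb P(x+S\in\mathcal C_j)-\mathbb P(x+S_*\in\mathcal C_j)|\le C\delta n^{-5/8}.$$
For almost every $x$, ties have probability zero, and these differences are the coordinates of $\nabla(\Phi-\Phi_*)(x)$. ∎

We can now conclude. Let $e$ and $e_*$ be the constant externalities of Proposition 5 and Lemma 7(b). By (5) and Lemma 9,
$$|Q(\theta)-\nabla\Phi_*(X(\theta))|\le C\delta n^{-5/8}$$
almost everywhere. Using Lemma 9 again for the term $\Phi(X)-\Phi(0)$, we obtain $e=\Psi_*(X(\theta))+O(\delta n^{-5/8})$. Therefore, almost everywhere,
$$\Delta(\theta):=\Psi_*(r(\theta)\theta)-\Psi_*(r_n(\theta)\theta)=e-e_*+O(\delta n^{-5/8}).\tag{12}$$

On the other hand, Lemma 7(a) gives, for $0\le t\le R$,
$$\frac d{dt}\Psi_*(t\theta)=t\,\langle\theta,\nabla^2\Phi_*(t\theta)\,\theta\rangle\ge\frac{ct}{\sqrt n}.$$
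Since $r_n\ge1/2$, it follows that $\Delta$ has the sign of $r-r_n$ and that $|\Delta|\ge c|r-r_n|/\sqrt n$.

As $\mathbb Er^2=\mathbb Er_n^2$, both $\{r\ge r_n\}$ and $\{r\le r_n\}$ have positive measure. So (12) forces $|e-e_*|\le C\delta n^{-5/8}$, and then $|\Delta|\le C\delta n^{-5/8}$ almost everywhere. Taking the essential supremum gives
$$\delta\le C\delta n^{-1/8},$$
which is false for $n$ large. Hence $r=r_n$ almost everywhere. Ties have probability zero for this weight, so $q=q^{r_n}$ almost everywhere. Theorem 6 is proved. ∎

**Example 10.** For $m=3$, we have $\mathbb EM=3/(2\sqrt\pi)$ and $\mathbb EM^2=1+\sqrt3/(2\pi)$, so $\beta_3=\sqrt{2/(3\pi)}$. The two opposite preferences $\pm(2,-1,-1)/\sqrt6$ receive the weights
$$1\mp\frac1{3\sqrt{\pi n}}+o(n^{-1/2}).$$
A voter who only supports one candidate thus gets slightly less weight than a voter who only opposes one.

The proof shows that any weight supporting an anonymous, neutral and truthful rule is almost everywhere proportional to $r_n$. Since $\beta_m>0$, adding unit vectors is therefore not exactly truthful for large $n$, even in the uniform culture. The sphere is the limit of the correct normalizations, and neither this limit nor the first correction depends on the culture.

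Three of the axioms are clearly needed. A dictatorship fails only anonymity. A random dictatorship fails only efficiency, and $q^1$ fails only truthfulness, for $n$ large. We do not know whether the neutrality of the rule can be dropped.

## 6 Application: Distances on the Utility Space

A voting rule gives a direct way to measure how close two preferences are. Suppose that a voter with preference $\theta$ lets someone with preference $\theta'$ vote in her place. Relative to being replaced by a random voter, the fraction of her gain that she keeps is
$$\pi_n(\theta,\theta')=\frac{\langle\theta,Q_n(\theta')-\bar p_n\rangle}{\langle\theta,Q_n(\theta)-\bar p_n\rangle}.$$
This is a ratio of utility differences of one person, so it does not depend on any normalization. Nothing in its definition makes it symmetric.

**Proposition 11.** *Under the assumptions of Theorem 2, and along its subsequence, $\pi_n\to\cos d_A$ uniformly. Here $d_A$ is the Riemannian distance of curvature $1$ obtained by identifying non-indifferent preferences with the unit sphere of $(\mathcal H,|\cdot|_A)$. If the culture and the rules are neutral, then the whole sequence converges and $d_A$ is the round metric of [10].*

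*Proof.* By conclusion 1 of Theorem 2, $\pi_n(\theta,\theta')$ tends uniformly to $\langle\theta,A\theta'\rangle/(|\theta|_A|\theta'|_A)$. ∎

The argument of [10] has two steps. Beltrami's theorem produces an inner product, and symmetry then identifies it. Here, incentives and efficiency replace the first step. They require no metric as input, and they also work for three candidates.

Theorem 2 also applies to the usual voting systems. Consider anonymous systems whose number of possible ballots is bounded independently of $n$, such as Approval voting or any system based on rankings. Take symmetric Bayesian equilibria, possibly mixed, in which the race is open. The induced rules are truthful, and their sets $K_n$ are polytopes with a bounded number of vertices. Such polytopes cannot converge to an ellipsoid, so no subsequence is asymptotically efficient. Hence there is $\gamma>0$ such that, for all large $n$, some rule (not necessarily truthful) gives every voter $\gamma/\sqrt n$ more, whatever her preferences. By Proposition 1, this is at least a fixed fraction of the value of her vote.

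## 7 Conclusion

For at least three candidates, a neutral culture with Lipschitz density and a large electorate of independent voters, we have proved that anonymity, neutrality, truthfulness and efficiency determine one voting rule. In particular, they determine how the utilities of different voters must be weighted, although no axiom compares them. The resulting normalization converges to the round sphere. Without neutrality, the asymptotic axioms still force a metric of constant curvature along subsequences, as long as the race is open.

We have not computed $n_0$, and we make no claim about small electorates. Outside the neutral case with Lipschitz density, Theorem 2 gives only a necessary condition. It would be interesting to know which ellipsoids arise from a polarized culture, such as the Von Mises–Fisher model proposed in [10].
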